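# How far can the dip of a greedy performance bound be reduced in obstacle-free multi-agent coverage problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent coverage experiments, the extended greedy curvature bound is close to 1 for weak and for strong sensors, and dips in between. We ask how much of this dip a better bound could remove when there are no obstacles. The dip is measured by its area below the level $1-\epsilon$, on a logarithmic axis for the sensing scale, over the scales at which half of the events can be detected. Suppose that the sensing range is a fixed multiple $K\ge1$ of the decay length and that there are $N\ge1/\epsilon$ agents. We prove that the least possible worst-case area is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$. The lower bound comes from a recursive planar example and applies to every valid performance bound. The upper bound holds in every metric space and is attained by a new bound that needs one extra greedy iteration. In contrast, for small $\epsilon$, the extended greedy curvature bound has unbounded worst-case area. When only the decay rate varies, our upper and lower bounds agree within a factor $O(\log\log(N/\epsilon))$.

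*Keywords:* Multi-agent systems, Coverage control, Submodularity, Greedy algorithms, Performance bounds

## 1. Introduction

The probability that a team of sensors detects a random event is a monotone submodular function of the set of sensor locations. Placing $N$ sensors greedily therefore secures at least the fraction $\beta_f=1-(1-1/N)^N$ of the optimum (Nemhauser, Wolsey, & Fisher, 1978). A *performance bound* is a number $\beta$ guaranteed not to exceed the fraction actually secured on a given instance.

Welikala, Cassandras, Lin, and Antsaklis (2022) obtained such a bound, $\beta_u$, by continuing the greedy algorithm beyond $N$ iterations; see also Welikala and Cassandras (2024). Plotted against the sensing range or decay rate, their bound is high at both ends and has a *dip* in the middle. They inferred that moderate sensing capabilities are the hardest for the greedy algorithm. This raises the question of how much of the dip belongs to the bound and how much to the algorithm.

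Other instance-dependent bounds are given by Leskovec et al. (2007), Balkanski, Qian, and Singer (2021), Chakrabarty and Coté (2023), and Zhang, Tang, and Tang (2026). We know of no guarantee on how any of them behaves as the sensing capability varies. The closest work in spirit is that of Rubinstein and Zhao (2022), who vary the budget $N$ for general submodular functions. In their model, no budget distribution lifts the worst-case expected ratio above 0.9087. Balkanski, Chatzitheodorou, and Sentenac (2026) study random coverage instances, whereas our instances are arbitrary.

The closest geometric idea is due to Charikar, Khuller, Mount, and Narasimhan (2001). Their *modified* greedy rule covers, with balls of radius $3\delta$, as much as the optimum covers with radius $\delta$. We also compare different scales, but we must treat the unmodified rule and imperfect detection.

In this paper, we define the *dip area* $A_\epsilon(\beta)$ and study its worst case over obstacle-free instances. For a sensing range equal to a fixed multiple $K\ge1$ of the decay length, and for small $\epsilon$, the results are as follows.

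| Performance bound | Worst-case dip area |
|---|---|
| $\beta_u$, with all extra iterations | infinite, for every $N\ge2$ |
| Best bound from the Nemhauser–Wolsey inequalities along the full greedy run | $\Omega(N)$, for $N$ divisible by 28 |
| New bound $\beta_c$, with one extra iteration | $O(\log(1/\epsilon))$, for every $N\ge2$ |
| Every valid bound | $\Omega(\log(1/\epsilon))$, for $N\ge1/\epsilon$ |

The third row also gives a guarantee for the greedy algorithm itself. Among the scales at which half of the events can be detected, it is $(1-\epsilon)$-optimal outside $O(\epsilon^{-1}\log(1/\epsilon))$ octaves, regardless of the numbers of agents and sites.

Section 2 fixes the model, and Section 3 examines existing bounds. The new bound is analyzed in Section 4. Section 5 constructs the lower bound, and Section 6 concludes.

## 2. Preliminaries

An *instance* consists of a metric space $(\Omega,d)$, a Borel probability measure $R$ describing the event location, a set $X\subset\Omega$ of $M$ sites, and a number of agents $N$ with $1<N<M$. It is *planar* if $\Omega$ is the Euclidean unit square and $R$ has a bounded density. We write $B(s,r)$ for a closed ball and $a^+=\max\{a,0\}$.

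**Coverage problem.** Given a decay rate $\lambda\ge0$ and a range $\delta\in(0,\infty]$, let

$$p(x,s)=e^{-\lambda d(x,s)}\,\mathbf 1\{d(x,s)\le\delta\},\qquad H(S)=\int\Big(1-\prod_{s\in S}(1-p(x,s))\Big)\,dR(x).$$

For planar instances, this is the model of Welikala et al. (2022) without obstacles. Let $Y^*$ maximize $H$ over the subsets of $X$ of size at most $N$.

**The greedy solution.** Starting from $Z^0=\emptyset$, iteration $i$ picks a new site $z^i$ of largest marginal gain and sets $Z^i=Z^{i-1}\cup\{z^i\}$. Ties are broken by any fixed order. The greedy solution is $Y^G=Z^N$, and $\beta$ is a *valid* bound if $\beta\le H(Y^G)/H(Y^*)$. Define

$$q_i(s)\triangleq H(Z^i\cup\{s\})-H(Z^i),\qquad g_i\triangleq q_{i-1}(z^i),\qquad \tau\triangleq g_{N+1}.$$

Then $q_{i-1}(s)\le g_i$ for all $s$, the gains $g_i$ are nonincreasing, and $\tau\le1/N$.

**Definition 1.** The *sensing scale* is $\rho\triangleq\min\{\delta,1/\lambda\}$. A *sweep* measurably assigns to each $\rho\in(0,1]$ a pair $(\lambda,\delta)$ with that scale. Its *reach* is $K\triangleq\sup_\rho\delta/\rho\in[1,\infty]$.

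The upper limit $\rho=1$ only fixes the unit of length. Three sweeps are of particular interest:

- A *range sweep* fixes $\lambda\le1$ and sets $\delta=\rho$. Its reach is 1.
- A *proportional sweep* sets $\lambda=1/\rho$ and $\delta=K\rho$ for a finite $K\ge1$.
- A *decay sweep* fixes $\delta\ge1$ and sets $\lambda=1/\rho$. Its reach is infinite.

Along every sweep,

$$1-d(x,s)/\rho\ \le\ p(x,s)\ \le\ e^{1-d(x,s)/\rho}.\tag{1}$$

The instance stays fixed during a sweep, and the greedy algorithm is run anew at each scale.

**Definition 2.** For $\epsilon\in[0,1)$, the *dip area* of a measurable bound $\beta(\rho)$ is

$$A_\epsilon(\beta)\triangleq\int_{\{\rho\in(0,1]\,:\,H(Y^*)\ge1/2\}}\big(1-\epsilon-\beta(\rho)\big)^+\,\frac{d\rho}{\rho}.$$

The condition $H(Y^*)\ge1/2$ excludes scales at which even the best placement misses most events.

## 3. Existing performance bounds and their dips

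Our examples depend on a parameter $\theta\to0$, with the number of sites fixed. Each $o(1)$ term is uniform over all sets of sites and over the stated scales. For small $\theta$, the greedy algorithm therefore respects every fixed positive gap between limiting marginal gains. A *spot* is a small disc of uniform density that contains $N$ sites.

### 3.1. Extended greedy curvature (Welikala et al., 2022)

With all extra iterations, $\beta_u=H(Y^G)/\alpha_u$. Here $\alpha_u$ is the least of $H(X)$ and, for $0\le n<\lfloor M/N\rfloor$, the numbers

$$H(Z^{nN})+\max_{|Y|\le N}\sum_{y\in Y}q_{nN}(y),\qquad H(Z^{nN})+\frac{H(Z^{(n+1)N})-H(Z^{nN})}{\beta_f}.\tag{2}$$

**Proposition 1.** *For every sweep, every $N\ge2$ and every $\epsilon<1-\beta_f$, the area $A_\epsilon(\beta_u)$ is unbounded over planar instances with $N$ agents.*

**Proof.** Place $2N$ spots of radius $\theta^3$ at fixed distinct interior points. Give spot $j$ the mass $N^{-1}(1-1/N)^{\min\{j-1,N\}}$. The first $N$ masses sum to $\beta_f$ and the others to $1-\beta_f$.

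For $\rho\in[\theta^2,\theta]$, (1) shows that $H(S)$ is the total mass of the spots meeting $S$, up to $o(1)$. The greedy algorithm thus visits the spots in nonincreasing order of mass, and both $H(Y^G)$ and $H(Y^*)$ equal $\beta_f+o(1)>1/2$.

Both numbers in (2) for $n=0$, and the first for $n=1$, equal $1+o(1)$. Every other candidate for $\alpha_u$ is at least $H(Z^{2N})=1-o(1)$. Hence $\beta_u=\beta_f+o(1)$ on an interval of logarithmic length $\ln(1/\theta)$. ∎

### 3.2. Inequalities along the greedy run (Nemhauser & Wolsey, 1981)

Monotonicity and submodularity give $H(S)\le H(Z^i)+\sum_{s\in S}q_i(s)$ for all $i$ and $S$. The strongest bound implied by these inequalities is $\beta_w=H(Y^G)/\alpha_w$, where

$$\alpha_w\triangleq\max_{|S|\le N}\ \min_{0\le i\le M}\Big[H(Z^i)+\sum_{s\in S}q_i(s)\Big].\tag{3}$$

It satisfies $\beta_w\ge\beta_u$. Indeed, $\alpha_w$ is clearly at most $H(X)$ and the first number in (2). Also, $\alpha_w\le H(Z^i)+Ng_{i+1}$ implies

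$$\alpha_w-H(Z^{i+1})\le(1-1/N)\big(\alpha_w-H(Z^i)\big).$$

Applying this $N$ times shows that $\alpha_w$ is at most the second number in (2).

**Proposition 2.** *Consider a sweep with $\lambda=1/\rho$. If $28$ divides $N$ and $\epsilon\le0.02$, some planar instance with $N$ agents has $A_\epsilon(\beta_w)\ge N/5000$.*

**Proof.** We state masses before normalization. Let $P=N/28$. At fixed distinct interior points, place $N/2$ spots of mass 17, $N$ spots of mass 6, and $P$ pairs of spots, each spot in a pair having mass 10. The spots of pair $l$ are $\theta^l$ apart, and all spots have radius $\theta^{P+1}$. The total mass is below $16N$.

Fix $l$ and consider the scales with $v\triangleq e^{-\theta^l/\rho}\in[0.5,0.6]$. They form an interval of logarithmic length above 0.3, on which $\theta^l<0.7\delta$. We omit $o(1)$ terms. Each closer pair acts as one spot of mass 20, and each more distant pair acts as two unrelated spots.

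The first pick in pair $l$ gains $10(1+v)\in[15,16]$. Afterwards, the sites of its other spot gain $10(1-v)\in[4,5]$, and those of the same spot gain less. The greedy algorithm therefore takes the masses 20 and 17, then one site of pair $l$, then all masses 10 and 6, before returning to pair $l$. Counting each gain as 6 plus an excess gives

$$11.5N\le H(Y^G)\le6N+11N/2+14P=12N.$$

Let $S$ consist of the sites in the spot of pair $l$ that is not visited first. The bracket in (3) is at least $15N$ before the first pick in this pair. It is at least $8.5N+4N$ until the second such pick, and at least $14.5N$ afterwards. Thus $\beta_w\le12/12.5=0.96$.

The $P$ intervals are disjoint for small $\theta$. They contribute at least $(0.02-o(1))\,0.3\,P>N/5000$. ∎

## 4. A performance bound with a small dip

The new bound charges each greedy pick only for the gain that remains available at the sites it affects. To analyze it, we construct bounded, nondecreasing functions of the scale. A large charge at one scale will force one of these functions to grow at nearby scales.

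### 4.1. Preliminary results

Draw $x$ from $R$ and, independently, uniform variables $\xi_s\in[0,1]$ for $s\in X$. Let $D_s=\{\xi_s<p(x,s)\}$, so that $H(S)=\mathbb P(\bigcup_{s\in S}D_s)$. The events $U_i=D_{z^i}\setminus\bigcup_{l<i}D_{z^l}$ are disjoint, and

$$\mathbb P(U_i)=g_i,\qquad c_i(s)\triangleq q_{i-1}(s)-q_i(s)=\mathbb P(D_s\cap U_i).$$

Assume $\tau>0$ in this subsection, and define

$$\chi(m)\triangleq\int_0^m\min\{1,\tau/y\}\,dy.$$

This function is increasing and concave with $\chi(0)=0$, hence subadditive. It satisfies $\min\{\tau,m\}\le\chi(m)\le m$. The first lemma is the pricing argument for greedy set cover (Chvátal, 1979).

**Lemma 1.** *If $E\subseteq D_s$ for some site $s$, then $\sum_{i=1}^N(\tau/g_i)\,\mathbb P(E\cap U_i)\le\chi(\mathbb P(E))$.*

**Proof.** Let $y_i=\mathbb P(E\setminus\bigcup_{l\le i}U_l)$. We have $g_i\ge q_{i-1}(s)\ge y_{i-1}$ and $g_i\ge\tau$. Hence term $i$ is at most $\int_{y_i}^{y_{i-1}}\min\{1,\tau/y\}\,dy$. Summing proves the claim. ∎

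A *clustering* is a family $(C_o)_{o\in X}$ of disjoint, possibly empty, Borel sets. The *weight* of $C_o$ at scale $a>0$ is $\int_{C_o}(1-d(x,o)/a)^+dR$. For $t>0$, let

$$h_t(m)\triangleq\big((\sqrt m-\sqrt t)^+\big)^2.$$

The *value* of a clustering is the sum of $h_t$ over its weights. Let $\Phi_t(a)$ be the largest value at scale $a$. Then $\Phi_t$ is nondecreasing and $0\le\Phi_t\le1$.

To see that the largest value is attained, write $h_t(m)=\max_{0\le w<1}[wm-wt/(1-w)]$. For fixed multipliers $(w_o)$, it is optimal to assign each $x$ to a site maximizing $w_o(1-d(x,o)/a)^+$. The resulting objective is continuous in $(w_o)$ and tends to $-\infty$ as any $w_o\to1$.

The function $h_t$ is convex, and

$$h_t(m)\le m/4\quad(m\le4t),\qquad h_t'(m)=1-\sqrt{t/m}\ge1/2\quad(m\ge4t).\tag{4}$$

Now fix a scale $\rho$, and numbers $r\ge\rho$ and $\zeta$ such that

$$0\le\zeta\le\tau/4,\qquad p(x,s)\le\zeta\ \text{ whenever } d(x,s)>r.\tag{5}$$

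Writing $U_i'=U_i\cap\{x\in B(z^i,r)\}$, we obtain

$$\mathbb P(U_i')\ge g_i-\zeta,\qquad \mathbb P(D_s\cap D_{s'})\le\zeta\ \text{ if } d(s,s')>2r.\tag{6}$$

Let $t$ be the power of two in $(\tau/32,\tau/16]$. Take a clustering that attains $\Phi_t(\rho)$, with weights $m_o$. We may assume $C_o\subseteq B(o,\rho)$. Call $o$ and its cluster *heavy* if $m_o>4t$, and *light* otherwise.

Scan the heavy sites in nonincreasing order of weight. A site is a *leader* if it is farther than $12r$ from all earlier leaders. Otherwise it is a *follower*, and is attached to an earlier leader within $12r$. Such scans are standard in facility location (e.g., Mettu & Plaxton, 2003).

A pick $z^i$, $i\le N$, is *remote* if it is farther than $4r$ from every heavy site. Let $n_r$ be the number of remote picks, and define

$$V=\bigcup_{o\text{ heavy}}B(o,5r),\qquad W=R(V)-\sum_{o\text{ heavy}}m_o,\qquad F=\sum_{o\text{ follower}}\chi(m_o),$$

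$$\Gamma_k=\Phi_t(2^{k+7}r)-\Phi_t(\rho),\qquad \Gamma=\sum_{k\ge1}k2^{-k}\Gamma_k\ \ge\ 2\Gamma_1.\tag{7}$$

**Lemma 2.** *Under (5): (a) $W\le8\Gamma_1$; (b) $\tau n_r\le16\Gamma_1$; (c) $F\le171\Gamma$.*

**Proof.** In each part, we modify the chosen clustering and evaluate it at a larger scale. Unmodified clusters do not lose weight.

(a) Dissolve the light clusters that meet $V$, and let $V'$ be their union with $V$. Assign each point of $V'$ outside the heavy clusters to a heavy site within $7r$. Put $W'=R(V')-\sum_{o\text{ heavy}}m_o\ge W$.

At scale $256r$, each newly assigned point counts with a factor of at least $3/4$. For an original point of a heavy cluster $C_o$, the factor increases by at least $\frac34d(x,o)/\rho$. The heavy weights therefore increase by at least $\frac34W'$ in total. By (4), their value increases by at least $\frac38W'$. The dissolved clusters had total weight at most $W'$, hence value at most $W'/4$. Thus $\Gamma_1\ge W'/8$.

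(b) Let $T$ be the union of the balls $B(z^i,r)$ over the remote picks. By (6), each ball has measure at least $\frac34\tau\ge12t$. Since the events $U_i'$ are disjoint, $R(T)\ge\frac34\tau n_r$.

All clusters that meet $T$ are light. Dissolve them, and let $T'$ be their union with $T$. Choose a maximal set $Q$ of remote picks with pairwise distances above $2r$. The old clusters of these sites are empty or have been dissolved. Assign each point of $T'$ to its nearest site in $Q$, which is within $5r$.

The new cluster of $z\in Q$ contains $B(z,r)$. Its weight at scale $256r$ is at least $3/4$ of its measure, hence at least $9t$. Since $h_t(m)\ge4m/9$ for $m\ge9t$, the new clusters have value at least $R(T')/3$. The dissolved ones had value at most $R(T')/4$. Thus $\Gamma_1\ge R(T')/12\ge\tau n_r/16$.

(c) Fix $k\ge1$, and let $n_k$ count the followers with $4^kt<m_o\le4^{k+1}t$. Merge their clusters, one at a time, into those of their leaders, working at scale $2^{k+7}r$.

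For such a follower, put $\sigma=\sqrt{t/m_o}\in[2^{-k-1},1/2]$. Its points lie within $13r$ of the leader, so the leader gains weight at least $(1-\sigma/4)m_o$. The leader already has weight at least $m_o$, beyond which $h_t'\ge1-\sigma$. The merge thus increases the value by at least

$$(1-\sigma)(1-\sigma/4)m_o-(1-\sigma)^2m_o=\tfrac34\sigma(1-\sigma)m_o\ge\tfrac38\,2^kt.$$

Hence $n_kt\le\frac83\,2^{-k}\Gamma_k$. Moreover, $m_o\le4^{k-1}\tau$ gives $\chi(m_o)\le\tau(1+(k-1)\ln4)\le64kt$. Summing over $k$ yields $F\le\frac{512}{3}\Gamma$. ∎

### 4.2. The interaction-based performance bound

For a tolerance $\zeta\ge0$, define

$$b_i\triangleq\max\{q_i(s):s\in X,\ c_i(s)>\zeta\},$$

with $\max\emptyset=0$. This is the largest gain left, just after iteration $i$, among the sites whose gains that iteration reduced by more than $\zeta$. Set

$$\alpha_c\triangleq H(Y^G)+\sum_{i=1}^N\min\{\tau,b_i\}+N^2\zeta,\qquad \beta_c\triangleq\frac{H(Y^G)}{\alpha_c},\tag{8}$$

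where we assume $H(Y^G)>0$. These quantities use only the marginal gains computed in the first $N+1$ iterations.

**Theorem 1.** *For every instance and every $\zeta\ge0$, we have $H(Y^*)\le\alpha_c$. Hence $\beta_c$ is a valid bound.*

**Proof.** If $\tau=0$, then $H(Y^G)=H(X)$. Otherwise we use a Lagrangian bound, in the manner of Cornuéjols, Fisher, and Nemhauser (1977), with multipliers $w_i=(\tau-b_i)^+/g_i\in[0,1]$.

Fix a site $s$. If $c_i(s)\le\zeta$, then $w_ic_i(s)\le\zeta$. If $c_i(s)>\zeta$, then $b_i\ge q_i(s)$. Since both $(\tau-q_i(s))^+$ and $c_i(s)$ are at most $g_i$, in this case

$$w_ic_i(s)\le\min\{(\tau-q_i(s))^+,\,c_i(s)\}=\min\{\tau,q_{i-1}(s)\}-\min\{\tau,q_i(s)\}.$$

These differences are nonnegative and telescope. As $q_N(s)\le\tau$, we obtain

$$\sum_{i=1}^Nw_ic_i(s)+q_N(s)\le\tau+N\zeta.$$

The part of $U_i$ detected by $Y^*$ has probability at most $g_i$, and also at most $\sum_{s\in Y^*}c_i(s)$. Consequently,

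$$\begin{aligned}H(Y^*)&\le\sum_{i=1}^N(1-w_i)g_i+\sum_{s\in Y^*}\Big[\sum_{i=1}^Nw_ic_i(s)+q_N(s)\Big]\\&\le H(Y^G)-\sum_{i=1}^N(\tau-b_i)^++N\tau+N^2\zeta=\alpha_c.\qquad∎\end{aligned}$$

We next compare the gap in (8) with the growth of $\Phi_t$.

**Lemma 3.** *If $\tau>0$ and (5) holds, then $\alpha_c-H(Y^G)\le600\Gamma+4N^2\zeta$.*

**Proof.** For each heavy site $o$, let

$$E_o=\{x\in C_o,\ \xi_o<1-d(x,o)/\rho\}.$$

These events are disjoint, have probabilities $m_o$, and satisfy $E_o\subseteq D_o$ by (1). The event $J=\{x\in V\}\setminus\bigcup_oE_o$ has probability $W$.

For a leader $o$, put $\nu_o=R(B(o,5r))-m_o$. This is the probability of $\{x\in B(o,5r)\}\setminus E_o$. That event is covered by the part of $J$ over this ball and by the events $E_{o'}$ of followers within $6r$ of $o$. The balls of different leaders are disjoint, and no follower is within $6r$ of two leaders. Subadditivity gives

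$$\sum_{o\text{ leader}}\chi(\nu_o)\le W+F.\tag{9}$$

For a leader $o$, let $i(o)$ be the first $i\le N$ with $d(z^i,o)\le2r$, if there is one. Call these picks *principal*. Different leaders have different principal picks.

Let $i=i(o)$. All earlier picks are farther than $2r$ from $o$, so (6) gives $g_i\ge q_{i-1}(o)\ge m_o-(i-1)\zeta$. Hence $\mathbb P(U_i')\ge m_o-N\zeta$. Since $B(z^i,r)\subseteq B(o,5r)$,

$$\mathbb P\big(\{x\in B(o,5r)\}\setminus U_{i(o)}\big)\le\nu_o+N\zeta.\tag{10}$$

If $c_i(s)>\zeta$, then $d(s,z^i)\le2r$ by (6), and so $B(s,r)\subseteq B(o,5r)$. By (5) and (10),

$$q_i(s)\le\mathbb P(D_s\setminus U_i)\le\nu_o+(N+1)\zeta.$$

The same estimate holds for $b_i$. By (9), the principal picks contribute at most $W+F+N(N+1)\zeta$ to the sum in (8).

Let $I$ index the picks among the first $N$ that are neither principal nor remote. They contribute at most

$$\tau|I|\le N\zeta+\sum_{i\in I}\frac{\tau}{g_i}\,\mathbb P(U_i').$$

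For $i\in I$, we have $U_i'\subseteq\{x\in V\}$. We may therefore split the last sum according to $J$ and the events $E_o$:

- The event $J$ contributes at most $W$.
- The followers contribute at most $F$, by Lemma 1.
- A leader without a principal pick contributes nothing, since its cluster meets none of the balls $B(z^i,r)$.
- Each of the at most $N$ other leaders contributes at most $\chi(\nu_o)+N\zeta$. This follows from (10) and Lemma 1 applied to $E_o\setminus U_{i(o)}$.

By (9), $\tau|I|\le2W+2F+N(N+1)\zeta$. Adding the remote picks and using $N\ge2$, we obtain

$$\alpha_c-H(Y^G)\le\tau n_r+3W+3F+4N^2\zeta.$$

By Lemma 2, the first three terms total at most $40\Gamma_1+513\Gamma\le600\Gamma$. ∎

**Theorem 2.** *Let $\epsilon\in(0,1)$ and use $\zeta=\epsilon/(8N^2)$ in (8). For every instance and every sweep of reach $K$,*

$$A_\epsilon(\beta_c)\le2400\,\log_2(16/\epsilon)\,\ln(1024\kappa),\qquad \kappa\triangleq\min\{K,\ \ln(8N^2/\epsilon)\}.$$

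**Proof.** Put $r=\kappa\rho\ge\rho$, and suppose $d(x,s)>r$. If $\kappa=K$ or $\rho=\delta$, then $p(x,s)=0$. Otherwise $\lambda=1/\rho$ and $p(x,s)\le e^{-\kappa}=\zeta$. Thus the second condition in (5) holds.

Consider a scale with $H(Y^*)\ge1/2$. Theorem 1 gives $\alpha_c\ge1/2$, and hence

$$1-\beta_c\le2\big(\alpha_c-H(Y^G)\big).$$

If $\tau\le\epsilon/(4N)$, the right side is at most $2(N\tau+N^2\zeta)<\epsilon$, so this scale contributes no area. Otherwise $\zeta\le\tau/4$, and Lemma 3 gives

$$(1-\epsilon-\beta_c)^+\le1200\,\Gamma.\tag{11}$$

In this case $t$ is a power of two in $(\epsilon/(128N),\,1/(16N)]$. There are at most $\log_2(16/\epsilon)$ such numbers.

Fix one of them. For $a\ge1$ and $y\in[0,1]$, monotonicity shows that the set $\{\rho:\Phi_t(\rho)\le y<\Phi_t(a\rho)\}$ has logarithmic measure at most $\ln a$. Integrating over $y$ gives

$$\int_0^\infty\big(\Phi_t(a\rho)-\Phi_t(\rho)\big)\frac{d\rho}{\rho}\le\ln a.$$

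For this fixed $t$, the integral of the expression $\Gamma$ in (7) is therefore at most

$$\sum_{k\ge1}k2^{-k}\ln(2^{k+7}\kappa)=2\ln(1024\kappa).$$

Summing over $t$ and using (11) proves the theorem. ∎

### 4.3. Discussion

Theorem 2 limits the scales at which the greedy algorithm can perform poorly.

**Corollary 1.** *For every instance and sweep, the scales with $H(Y^*)\ge1/2$ and $H(Y^G)<(1-2\epsilon)H(Y^*)$ have logarithmic measure at most $2400\,\epsilon^{-1}\log_2(16/\epsilon)\ln(1024\kappa)$.*

**Proof.** At each such scale, Theorem 1 gives $1-\epsilon-\beta_c>\epsilon$. Now apply Theorem 2. ∎

For range and proportional sweeps, $\kappa\le K$ is bounded. The estimates then do not depend on $N$, $M$, the event distribution, or the dimension of the space.

At a given scale, $\beta_c$ need not exceed $\beta_u$, so one should report the larger of the two. The bound of Balkanski et al. (2021) and the strongest bounds of Zhang et al. (2026) use evaluations outside the greedy run. We do not claim that $\beta_c$ dominates them, although the lower bound below applies to them.

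Theorem 1 uses no geometry and remains valid with obstacles. Theorem 2 uses the first inequality in (1), which obstacles can violate.

## 5. A lower bound from planar coverage problems

The factor $\log(1/\epsilon)$ in Theorem 2 arises because the same event mass may be charged once for each $t$. We now show that the same mass can indeed mislead the greedy algorithm that many times.

### 5.1. The construction

We assemble an instance from *blocks*, using operations numbered $T=1,\dots,T_0$. Operation $T$ has length $L_T=\theta^{T_0+1-T}$ and is of one of two kinds.

- A *creation* makes new blocks. Each is a uniform disc of radius $L_T$, with a prescribed mass and one site at its center.
- A *join* groups given blocks of equal mass into triples. It translates the blocks of each triple so that their centers form an equilateral triangle of circumradius $L_T$. Each triple becomes one block, centered at the center of its triangle, where a new site is added.

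For $k$ divisible by $3^j$, the procedure $\mathrm{Fill}(j,k,m)$ produces $k$ blocks of mass $m$. If $j=0$, it creates them. Otherwise it performs three steps:

1. Call $\mathrm{Fill}(j-1,k,m/3)$.
2. Join the resulting $k$ blocks into $k/3$ blocks of mass $m$.
3. Call $\mathrm{Fill}(j-1,2k/3,m)$.

The schedule resembles those used to merge data structures with a limited number of components (Bentley & Saxe, 1980).

Given $n\ge1$ and $N>3^n$, let $k_0$ be the largest multiple of $3^n$ that is less than $N$. Then $1\le N-k_0\le k_0$. First create $N-k_0$ blocks of equal mass and total mass $1/2$. Then call $\mathrm{Fill}(n,k_0,1/(2k_0))$. Finally, place the resulting $N$ blocks at fixed distinct interior points of the unit square. For small $\theta$, this is a planar instance.

**Lemma 4.** *When a call $\mathrm{Fill}(j,k,m)$ starts, exactly $N-k$ blocks exist, each of mass at least $m$.*

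**Proof.** This holds for the initial call because $N-k_0\le k_0$. The call in step 1 starts with the same blocks as its parent. The call in step 3 starts with $k/3$ additional blocks of mass $m$, hence with $N-2k/3$ blocks. ∎

Thus exactly $N$ blocks exist just before every join. Detecting them all leaves no agent to spare.

### 5.2. The loss of the greedy solution

**Lemma 5.** *Consider a sweep with $\lambda=1/\rho$. Let operation $T$ be step 2 of a call $\mathrm{Fill}(j,k,m)$. For sufficiently small $\theta$ and all $\rho\in[5L_T,10L_T]$,*

$$H(Y^*)\ge1/2,\qquad H(Y^*)-H(Y^G)\ge2\cdot10^{-5}\,km.$$

**Proof.** We first identify the limit of $H$ as $\theta\to0$.

Each block existing just before operation $T$ has diameter $O(\theta L_T)=o(\rho)$. The blocks existing just after it are brought together only by later joins or by the final placement. Their distances from each other, and from all sites added later, are therefore $\Omega(L_T/\theta)$. Each disc created later has radius at least $L_T/\theta$, so by (1) any site detects only $o(1)$ of its mass.

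Up to $o(1)$, the objective is thus a sum over the following separate components, and later sites contribute nothing.

- There are $N-k$ single blocks, each of mass at least $m$ by Lemma 4. Such a block is fully detected if it contains a pick, and is undetected otherwise.
- There are $k/3$ triangles. Each has a central site, and has a mass $m/3$ and at least one site at each vertex. The range cutoff has no effect inside a triangle, since $\delta\ge\rho\ge5L_T$.

One agent in each single block and one at each vertex detect all this mass, which exceeds $1/2$. This placement uses exactly $N$ agents.

Let $u=L_T/\rho\in[0.1,0.2]$. In a triangle with no pick, the center has gain $me^{-u}$, while a vertex site has gain $\frac m3(1+2e^{-\sqrt3u})$. Taylor's inequalities give

$$3e^{-u}-1-2e^{-\sqrt3u}\ \ge\ (2\sqrt3-3)u-\tfrac32u^2-\tfrac12u^3\ \ge\ 0.014.$$

The first greedy pick in any triangle is therefore its center. A triangle with at most three picks must then have a vertex with no pick. An event at that vertex is missed with probability at least $(1-e^{-0.1})^3>8\cdot10^{-4}$.

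Suppose $Y^G$ leaves $a$ single blocks without a pick, and places at most three picks in $b$ triangles. Counting picks gives

$$N\ge(N-k-a)+4(k/3-b),$$

so $a+b\ge k/12$. The limiting loss is at least

$$\frac{k}{12}\cdot\frac m3\cdot8\cdot10^{-4}>2.2\cdot10^{-5}\,km.$$

The margin absorbs the $o(1)$ terms. ∎

**Theorem 3.** *Consider a sweep with $\lambda=1/\rho$. Let $n\ge1$ be an integer, $N>3^n$ and $0\le\epsilon\le10^{-5}3^{-n}$. There is a planar instance with $N$ agents on which every valid bound $\beta$ satisfies*

$$A_\epsilon(\beta)\ge3\cdot10^{-6}\,n,$$

*regardless of how greedy ties are broken.*

**Proof.** Choose $\theta<1/10$ so small that Lemma 5 holds for every join. The intervals $[5L_T,10L_T]$ are disjoint subsets of $(0,1]$, each of logarithmic length $\ln2$.

Call $km$ the *load* of $\mathrm{Fill}(j,k,m)$. The initial load is $1/2$, and the two subcalls receive one third and two thirds of their parent's load. For each $j\in\{1,\dots,n\}$, the loads of the calls with first argument $j$ therefore sum to $1/2$. Each of these loads is at least $3^{-n}$.

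On the interval belonging to such a call, validity and $H(Y^*)\le1$ give

$$1-\epsilon-\beta\ \ge\ H(Y^*)-H(Y^G)-\epsilon\ \ge\ 10^{-5}\,km.$$

Summing over the calls yields $A_\epsilon(\beta)\ge10^{-5}(n/2)\ln2>3\cdot10^{-6}\,n$. ∎

**Corollary 2.** *Fix a sweep, and let $A^*$ be the least worst-case dip area that a valid bound can achieve over planar instances with $N\ge1/\epsilon$ agents. As $\epsilon\to0$, uniformly in such $N$:*

*(a) For a proportional sweep, $A^*=\Theta(\log(1/\epsilon))$, with constants depending only on $K$.*

*(b) For a decay sweep, $A^*=\Omega(\log(1/\epsilon))$ and $A^*=O(\log(1/\epsilon)\log\log(N/\epsilon))$.*

*Both statements also hold over instances in arbitrary metric spaces.*

**Proof.** Apply Theorems 1 and 2 for the upper bounds. For the lower bounds, apply Theorem 3 with $n=\lfloor\log_3(10^{-5}/\epsilon)\rfloor$. ∎

**Remark 1.** With $\epsilon=0$, Theorem 3 gives an area of $\Omega(\log N)$. For these sweeps, a positive tolerance is therefore necessary for any guarantee independent of $N$.

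## 6. Conclusion

We determined the order to which the dip of a greedy performance bound can be reduced along proportional sweeps without obstacles. For $N\ge1/\epsilon$, its worst-case area can be lowered from infinity to $\Theta(\log(1/\epsilon))$ using one extra greedy iteration. No further computation can improve this order, because the remaining dip is a real loss of the greedy solution.

These results describe growth rates. The constants are far apart, and the examples use many scales and specially placed sites. Three cases remain unresolved: the doubly logarithmic factor for decay sweeps, the optimal order for range sweeps (for which we prove only the upper bound), and mission spaces with obstacles.

## References

Balkanski, E., Chatzitheodorou, J., & Sentenac, F. (2026). On the average-case performance of greedy for maximum coverage. In *Proc. of ICALP*. arXiv:2604.24884.

Balkanski, E., Qian, S., & Singer, Y. (2021). Instance specific approximations for submodular maximization. In *Proc. of ICML*. arXiv:2102.11911.

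Bentley, J. L., & Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 301–358.

Chakrabarty, D., & Coté, L. (2023). A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.

Charikar, M., Khuller, S., Mount, D. M., & Narasimhan, G. (2001). Algorithms for facility location problems with outliers. In *Proc. of SODA* (pp. 642–651).

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 233–235.

Cornuéjols, G., Fisher, M. L., & Nemhauser, G. L. (1977). Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8), 789–810.

Leskovec, J., Krause, A., Guestrin, C., Faloutsos, C., VanBriesen, J., & Glance, N. (2007). Cost-effective outbreak detection in networks. In *Proc. of KDD* (pp. 420–429).

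Mettu, R. R., & Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing*, 32(3), 816–832.

Nemhauser, G. L., & Wolsey, L. A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11, 279–301.

Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1), 265–294.

Rubinstein, A., & Zhao, J. (2022). Budget-smoothed analysis for submodular maximization. In *Proc. of ITCS*. arXiv:2102.05782.

Welikala, S., & Cassandras, C. G. (2024). Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms. arXiv:2403.14028.

Welikala, S., Cassandras, C. G., Lin, H., & Antsaklis, P. J. (2022). A new performance bound for submodular maximization problems and its application to multi-agent optimal coverage problems. *Automatica*, 144, 110493.

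Zhang, L., Tang, X., & Tang, J. (2026). Data-dependent evaluations for budgeted submodular maximization. arXiv:2607.05759.
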